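# UNDECIDABILITY OF WELL-POSEDNESS FOR BILEVEL VECTOR EQUILIBRIA WITH THREE OR MORE CRITERIA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study well-posedness of equilibrium problems constrained by the weakly efficient set of a convex vector program with $m$ continuous criteria on a compact subset of $\mathbb R^n$. For convex perturbations of the lower level, which may carry auxiliary variables, we obtain a necessary and sufficient condition. For semialgebraic data it can be checked by an algorithm when $m\le2$. For each $m\ge3$ no algorithm decides well-posedness, even if the lower level is a multiobjective linear program and the upper level minimizes a fixed convex piecewise affine function. For $m\ge7$ and convex piecewise polynomial criteria on a box in $\mathbb R^{10}$, it is undecidable whether one given solution persists under perturbations. Both negative results also hold for convex polynomial perturbations of the objective alone, and for monotone equilibrium perturbations.

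*Mathematics Subject Classification*: 49K40, 90C29, 90C31, 03D35.

*Key words and phrases*: Well-posedness, Perturbations, Bilevel problems, Weakly efficient sets, Continuous sections, Undecidability.

## 1. INTRODUCTION

Two requirements have shaped the theory of well-posed optimization problems. Hadamard's is that solutions move continuously with the data. Tikhonov's is that approximate solutions approach exact ones. For scalar convex programs the two are closely tied [4, 15], and Zolezzi's well-posedness under perturbations [20] imposes both at once. On a compact convex subset of $\mathbb R^n$ the scalar theory is simple. For instance, a minimizer of a continuous convex function survives all small convex perturbations exactly when it is unique.

Anh, Khanh, Van and Yao [2] carried Zolezzi's notion to vector quasiequilibria and to bilevel problems whose feasible set is the solution set of a vector equilibrium problem; see also [1]. The basic instance is optimization over the efficient or weakly efficient set [5, 14]. The conditions of [2] are sufficient ones, and they work by making the lower-level solution map lower semicontinuous. To this end, [2, Theorem 5.1] asks for a feasible $x$ with $f(x,y)\not\le0$ for all feasible $y$. No such point exists when $f(x,x)=0$. So the question of when a bilevel problem is well-posed is left open there even for a lower level given by a convex vector program.

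Sufficient conditions for the convergence of efficient sets of convex problems are given in [11, 17]. Solutions and sets of solutions that persist under all continuous, possibly nonconvex, perturbations are studied in [18, 19], and for set-valued objectives in [12]. We know of no earlier exact criterion for bilevel well-posedness under all convex perturbations, and of no result on its decidability.

Undecidable stability questions are known for nonconvex equations. Čadek, Krčál, Matoušek, Vokřínek and Wagner [7] reduced Hilbert's tenth problem to the extension of maps into the two-sphere. Franek and Krčál [9] deduced that robust solvability of systems of equations is undecidable. We use ideas from both papers, together with the Novikov–Boone theorem on the word problem. Our point is that these obstructions occur within convex, and even linear, vector optimization, and for arbitrarily small perturbations.

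In section 2 we describe the limits of weakly efficient sets under convex perturbations, with auxiliary variables allowed, by continuous maps defined on $\mathbb R^{m-1}$. Section 3 turns this into a necessary and sufficient condition for bilevel well-posedness, decidable for semialgebraic data when $m\le2$. For optimization over a linear lower level we show that auxiliary variables make no difference. Section 4 prepares two unsolvable topological problems. In section 5 we prove that well-posedness is undecidable for linear lower levels with $m\ge3$, so the threshold is sharp. We also prove that, for convex piecewise polynomial lower levels with $m\ge7$, the persistence of a single solution is undecidable.

Throughout, $X=\mathbb R^n$ and $Y=\mathbb R^m$, and $C\subseteq Y$ is a closed, convex, pointed and solid cone with dual cone $C^*$. We write $y\le y'$ if $y'-y\in C$, and $y<y'$ if $y'-y\in\operatorname{int}C$. Fix rational vectors $e\in\operatorname{int}C$ and $\xi_0\in\operatorname{int}C^*$ with $\langle\xi_0,e\rangle=1$, and put
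$$H=\xi_0^\perp,\qquad \pi y=y-\langle\xi_0,y\rangle e,\qquad \Xi=\{\xi\in C^*:\langle\xi,e\rangle=1\},$$
$$\sigma(y)=\min\{t:y\le te\}.$$
The function $\sigma$ is sublinear and increasing, $\sigma(y+te)=\sigma(y)+t$, and $\sigma(y)<0$ if and only if $y<0$. Since $H\cap C=\{0\}$, there is $\kappa>0$ with $\sigma(p)\ge\kappa|p|$ on $H$.

Semialgebraic data are always given by first-order formulas over the reals with rational coefficients. We use the algorithms for quantifier elimination (Tarski's theorem) and for cylindrical algebraic decomposition [3].

## 2. LIMITS OF WEAKLY EFFICIENT SETS

Let $K\subseteq X$ be nonempty, compact and convex, and let $F:K\to Y$ be continuous and $C$-convex. The weakly efficient set is
$$S=\{x\in K:F(x')-F(x)\not<0\ \text{ for all }x'\in K\}.$$

**Definition 2.1.** A *convex problem* is a nonempty compact set $G\subseteq X\times Y$ such that $G+(\{0\}\times C)$ is convex. A pair $(x,y)\in G$ is *weakly minimal* if no $(x',y')\in G$ has $y'<y$. The set of first components of such pairs is $S(G)$. The distance $d(G,G')$ is the infimum of the $\delta>0$ such that, for each $(x,y)$ in either set, the other contains $(x',y')$ with $|x'-x|\le\delta$ and $y'\le y+\delta e$.

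Thus $d$ is a Hausdorff distance between epigraphs. The graph $G_0$ of $F$ is a convex problem, and $S(G_0)=S$. A convex vector program $(K',F')$ with an auxiliary variable $p$ gives the convex problem $\{(x,F'(x,p)):(x,p)\in K'\}$.

We use the scalarization of Pascoletti and Serafini [13].

**Proposition 2.1.** *Let $G$ be a convex problem.*

(i) *A weakly minimal pair $(\bar x,\bar y)$ minimizes $\sigma(y-p)$ on $G$ for $p=\pi\bar y$.*

(ii) *Let $d(G_k,G)\to0$ and $p_k\in H$, and let $(x_k,y_k)$ minimize $\sigma(y-p_k)$ on $G_k$ up to an error tending to $0$. Then $\operatorname{dist}(x_k,S(G))\to0$. In particular, this holds whenever $x_k\in S(G_k)$.*

*Proof.* (i) For $(x,y)\in G$ we have $\sigma(y-p)-\sigma(\bar y-p)=\sigma(y-\bar y)\ge0$.

(ii) Take $(x_k',y_k')\in G$ with $|x_k'-x_k|\le\delta_k$ and $y'_k\le y_k+\delta_ke$, where $\delta_k\to0$. The minima of $\sigma(y-p_k)$ on $G$ and $G_k$ differ by at most $d(G_k,G)$. So $(x'_k,y'_k)$ minimizes this function on $G$ up to an error tending to $0$.

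Suppose that a cluster point of these pairs is not weakly minimal. Then there are $(\tilde x,\tilde y)\in G$ and $\tau>0$ with $\tilde y\le y_k'-\tau e$ along a subsequence. This gives $\sigma(\tilde y-p_k)\le\sigma(y'_k-p_k)-\tau$, a contradiction. ∎

The following convexification device is standard.

**Proposition 2.2.** *Let $K'$ and $P$ be compact convex subsets of Euclidean spaces, and let $r$ be a $C^2$ map from a neighborhood of $P$ into the space containing $K'$. Then $|x-r(p)|^2+L|p|^2$ is convex on $K'\times P$ whenever $L\ge\max_{K'\times P}|x-r(p)|\,\|r''(p)\|$.*

*Proof.* Half of its second derivative in the direction $(\dot x,\dot p)$ is
$$|\dot x-r'\dot p|^2-\langle x-r,r''(\dot p,\dot p)\rangle+L|\dot p|^2\ge0.\qquad∎$$

For $p\in H$ let $\mu(p)=\min_{x\in K}\sigma(F(x)-p)$, and let $\Phi(p)$ be the set of minimizers. The function $\mu$ is convex, and
$$\mu(p)\le\mu(p')+\sigma(p'-p).\tag{1}$$

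**Definition 2.2.** For $\delta>0$, a *$\delta$-section* is a continuous map $s:H\to K$ such that $\sigma(F(s(p))-p)<\mu(p)+\delta$ for all $p\in H$.

Up to small errors, the solution sets of nearby convex problems are exactly the images of sections, in the following sense.

**Theorem 2.1.** (i) *For each $\eta>0$ there is $\delta>0$ with this property. If $d(G,G_0)<\delta$ and $\bar x\in S(G)$, then some $\eta$-section $s$ satisfies*
$$\operatorname{dist}(\bar x,s(H))<\eta,\qquad \operatorname{dist}(s(p),S(G))<\eta\quad\text{for all }p\in H.$$

(ii) *For each $\delta$-section $s$ there is a convex problem $G$ with $d(G,G_0)\le2\delta$ such that the Hausdorff distance between $S(G)$ and $s(H)$ is at most $\delta$.*

*Proof.* (i) For $\varepsilon>0$, minimize $\sigma(y-p)+\varepsilon|x-\bar x|^2$ on $G$. By strict convexity in $x$, all minimizers have the same first component $s_\varepsilon(p)$. By compactness it is continuous in $p$. Proposition 2.1(i) shows that $\bar x\in s_\varepsilon(H)$.

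These pairs minimize $\sigma(y-p)$ up to an error $O(\varepsilon)$, uniformly in $p$. By Proposition 2.1(ii) we can fix $\varepsilon$ so that this error and $\operatorname{dist}(s_\varepsilon(p),S(G))$ are at most $\delta$ for all $p$.

Let $s(p)$ be the metric projection of $s_\varepsilon(p)$ onto $K$. Then $|s-s_\varepsilon|\le\delta$. By the definition of $d$, there is $x\in K$ with $|x-s_\varepsilon(p)|\le\delta$ and $\sigma(F(x)-p)\le\mu(p)+3\delta$. As the projection is nonexpansive, $|x-s(p)|\le\delta$. The uniform continuity of $F$ now gives the assertion for small $\delta$.

(ii) Choose a closed ball $P\subseteq H$ containing $\pi F(K)$ such that $s(P)$ is $\delta/2$-dense in $s(H)$. Mollifying $s$, we get a smooth $r:H\to K$ such that, on $P$,
$$|r-s|\le\delta/2,\qquad \sigma(F(r(p))-p)<\mu(p)+\delta.$$
Take $L$ from Proposition 2.2. For $0<\tau<1$ the function
$$\psi(x,p)=(1-\tau)\max\{\sigma(F(x)-p),\,\mu(p)+\delta\}+\tau^2\big(|x-r(p)|^2+L|p|^2\big)$$
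is continuous and convex on $K\times P$. Hence
$$G=\{(x,p+\psi(x,p)e):(x,p)\in K\times P\}$$
is a convex problem.

For small $\tau$ we have $|\psi(x,p)-\sigma(F(x)-p)|\le2\delta$. Also $F(x)\le p+\sigma(F(x)-p)e$, with equality for $p=\pi F(x)$. So $d(G,G_0)\le2\delta$.

The unique minimizer of $\psi(\cdot,p)$ is $r(p)$, and the minimum is
$$V(p)=(1-\tau)(\mu(p)+\delta)+\tau^2L|p|^2.$$
Therefore $S(G)\subseteq r(P)$. By (1), for small $\tau$ and all $p,p'\in P$,
$$\sigma(p'-p)+V(p')-V(p)\ge\tau\kappa|p'-p|-\tau^2L\big||p'|^2-|p|^2\big|\ge0.$$
So every pair $(r(p),p+V(p)e)$ is weakly minimal, and $S(G)=r(P)$. ∎

**Remark 2.1.** The problem in (ii) has $m-1$ auxiliary variables. If $K$ has codimension at least $m-1$ in $X$, identify $H$ with a subspace orthogonal to the affine hull of $K$, and use $x+\varepsilon p$ as the decision variable. Then $G$ is replaced by the graph of a single-valued convex map, at an additional error $O(\varepsilon)$.

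## 3. WELL-POSEDNESS FOR BILEVEL PROBLEMS

Let $Z$ be a Euclidean space ordered by a closed, convex, pointed and solid cone $D$, and let $g:X\times X\to Z$ be continuous. Following [2], consider

(WEPEC) Find $\bar x\in S$ such that $g(\bar x,x)\not<0$ for all $x\in S$.

Its solution set is denoted by $M$. For a continuous $\varphi:X\to\mathbb R$ and $g(x,x')=\varphi(x')-\varphi(x)$ it becomes

(OP) Minimize $\varphi$ on $S$.

**Definition 3.1.** We consider three classes of sequences of perturbations, with solution sets $S_k$.

(i) *Convex perturbations* are convex problems $G_k$ with $d(G_k,G_0)\to0$.

(ii) *Polynomial perturbations* are objectives $F+\theta_ke$ on $K$, where the $\theta_k$ are real polynomials, convex on $K$, with $\max_K|\theta_k|\to0$.

(iii) *Monotone perturbations* are continuous maps $f_k:K\times K\to Y$ converging uniformly to $F(x')-F(x)$, such that $f_k(x,x)=0$, $f_k(x,\cdot)$ is $C$-convex and $f_k(x,x')+f_k(x',x)\le0$. Here $S_k=\{x\in K:f_k(x,x')\not<0\text{ for all }x'\in K\}$.

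Polynomial perturbations belong to both other classes. In each class $S_k$ is nonempty (in (iii) by Fan's inequality [8]), and every sequence $x_k\in S_k$ is bounded and has its cluster points in $S$.

The next definition is that of [2, Definitions 3.1–3.3], with a whole class of perturbations as parameter space. Since this space is pseudometric, sequences suffice.

**Definition 3.2.** A sequence $x_k\in S_k$ is *asymptotically solving* if there are $e_k\in\operatorname{int}D$ with $e_k\to0$ and $g(x_k,x)+e_k\not<0$ for all $x\in S_k$. (WEPEC) is *well-posed* under a class of perturbations if $M\ne\emptyset$ and each asymptotically solving sequence, for each sequence of perturbations in the class, has a subsequence converging to a point of $M$. It is *uniquely well-posed* if, in addition, $M$ is a singleton.

Let $\gamma$ be the composition of $g$ with the analogue of $\sigma$ for the cone $D$. Then $x_k\in S_k$ is asymptotically solving if and only if $\gamma(x_k,\cdot)\ge-\varepsilon_k$ on $S_k$ for some $\varepsilon_k\to0$.

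**Theorem 3.1.** *(WEPEC) is well-posed under convex perturbations if and only if $M\neq\emptyset$ and, for each $x\in S\setminus M$, there is $\delta>0$ such that no $\delta$-section $s$ satisfies*
$$\operatorname{dist}(x,s(H))<\delta\quad\text{and}\quad\gamma(x,s(p))>-\delta\ \text{ for all }p\in H.\tag{2}$$

*Proof.* It suffices to show that $x$ is the limit of an asymptotically solving sequence exactly when (2) can be met for every $\delta>0$. We use the uniform continuity of $\gamma$ on bounded sets.

If (2) can be met for each $\delta=1/k$, Theorem 2.1(ii) gives convex perturbations $G_k$ and points $x_k\in S(G_k)$ with $x_k\to x$ and $\gamma(x_k,\cdot)\ge-o(1)$ on $S(G_k)$.

Conversely, let $x_k\to x$ be asymptotically solving. Theorem 2.1(i), applied with $\bar x=x_k$, gives for large $k$ an $\eta_k$-section $s_k$, where $\eta_k\to0$, such that $\operatorname{dist}(x,s_k(H))\to0$ and $\gamma(x,\cdot)\ge-o(1)$ on $s_k(H)$. For any fixed $\delta$, these sections eventually satisfy (2). ∎

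For (OP) put $v=\min_S\varphi$. A sequence $x_k\in S_k$ is asymptotically solving exactly when $\varphi(x_k)-\inf_{S_k}\varphi\to0$. Hence, in each of the three classes,
$$\text{(OP) is well-posed}\iff\inf\nolimits_{S_k}\varphi\to v\ \text{ for every sequence of perturbations.}\tag{3}$$
The lower limit is always at least $v$. Let $v^+$ be the upper limit of $\inf_{S(G)}\varphi$ as $d(G,G_0)\to0$.

**Corollary 3.1.** *(OP) is well-posed under convex perturbations if and only if $v^+=v$. Moreover,*
$$v^+=\inf_{\delta>0}\ \sup_{\delta\text{-sections }s}\ \inf_{p\in H}\varphi(s(p)).\tag{4}$$
*If $\varphi$ is quasiconcave, in particular if it is linear, then*
$$v^+=\inf_{p\in H}\ \max_{x\in\Phi(p)}\varphi(x).\tag{5}$$

*Proof.* The first two assertions follow from (3) and Theorem 2.1. Fixing $p$ in (4) and letting $\delta\to0$ gives "$\le$" in (5).

Let $c$ be less than the right side of (5), and choose $x_p\in\Phi(p)$ with $\varphi(x_p)>c$. Given $\delta$, we have $\sigma(F(x_p)-p')<\mu(p')+\delta$ for $p'$ near $p$. A partition of unity combines the points $x_p$ into a $\delta$-section $s$, and $\varphi\circ s>c$ by quasiconcavity. ∎

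**Example 3.1.** Let $C=\mathbb R^2_+$, $e=2\xi_0=(1,1)$, $F(u,z)=(z,-z)$ and
$$K=\{(u,z)\in\mathbb R^2:|u-z|\le2(1-|z|)\}.$$
Then $S=K$, and the sets $\Phi(p)$ are the slices of $K$ on which $z$ is constant.

For $\varphi=u$ we have $v=-2$, while (5) gives $v^+=-1$. So (OP) has a unique solution but is not well-posed.

For $\varphi=|u|$, every $\delta$-section with small $\delta$ joins a point near $(-1,-1)$ to a point near $(1,1)$, and hence meets the line $u=0$. So $v^+=v=0$ and (OP) is well-posed. Yet each optimal point is lost under one of the perturbations $F\pm\lambda ue$, $\lambda>0$. Thus lower semicontinuity of the lower-level solution map is not necessary. The right side of (5) equals $1$, so quasiconcavity is essential there.

For a linear lower level, one polynomial direction of perturbation detects ill-posedness.

**Proposition 3.1.** *Let $K$ be a polytope, $F$ linear and $C$ polyhedral. For each $c<v^+$ there is a polynomial $\theta$, convex on $K$, such that $\varphi>c$ on the weakly efficient set of $F+\lambda\theta e$ for all $\lambda>0$. Hence (OP) is well-posed under convex perturbations if and only if it is well-posed under polynomial ones.*

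*Proof.* We have $\Phi(p)=\{x\in K:F(x)\le p+\mu(p)e\}$. By Hoffman's error bound [10], $\Phi$ is Lipschitz, and every $\delta$-section lies within $O(\delta)$ of $\Phi$, uniformly in $p$. Projecting a suitable section from (4) onto $\Phi(p)$, we obtain a continuous selection $s$ of $\Phi$ with $\inf\varphi\circ s>c$.

Choose $\eta>0$ so that $\varphi>c$ within distance $2\eta$ of $s(H)$. Choose a polynomial map $r$ with $|r(y)-s(\pi y)|\le\eta$ on $F(K)$. By Proposition 2.2, for large $L$ and any $N$,
$$\theta(x)=|x-r(F(x))|^2+L|F(x)|^2+N\langle\xi_0,F(x)\rangle$$
is convex on $K$.

The polytope $K$ has finitely many tangent cones. In each of them select, if possible, a vector $h$ with $F(h)\le0$ and $\langle\xi_0,F(h)\rangle=-1$. Take $N$ so large that $\theta'(x)h<0$ on $K$ for all selected $h$.

A weakly efficient point $x$ of $F+\lambda\theta e$ minimizes $\theta$ on $K_x=\{x'\in K:F(x')\le F(x)\}$. So no vector was selected in the tangent cone at $x$, which means that $F$ is constant on $K_x$. Hence $K_x=\Phi(\pi F(x))$. Comparing $x$ with $s(\pi F(x))\in K_x$ gives $|x-r(F(x))|\le\eta$. Thus $\operatorname{dist}(x,s(H))\le2\eta$, and $\varphi(x)>c$. ∎

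For $m=2$ sections are paths, and their existence can be decided.

**Proposition 3.2.** *Let $K$ and $O\subseteq\mathbb R^l\times\mathbb R\times K$ be semialgebraic, with each slice $O_t$ open in $\mathbb R\times K$. Let $\tilde O$ consist of the points $(t,p,s(p))$, where $s:\mathbb R\to K$ is any continuous map with graph in $O_t$. Then $\tilde O$ is semialgebraic, and a formula for it can be computed.*

*Proof.* Take a cylindrical algebraic decomposition adapted to $O$. Each cell has connected fibres over its base cell in $\mathbb R^{l+1}$, and contains the graph of a continuous map on that base cell.

Refine the decomposition of $\mathbb R^{l+1}$ so that, for any two cells $c,c'$, the truth of "$c_{t,p}$ meets the closure of $c'_{t,p}$" is constant on each base cell. Over a base cell, $O$ then splits into finitely many unions of cells, called *blocks*, whose fibres are exactly the connected components of $O_{t,p}$.

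Consider the finitely many unions $\Sigma$ of at most one block over each base cell. Call $\Sigma$ *good at $t$* if $\Sigma_t$ is open in $\mathbb R\times K$ and projects onto $\mathbb R$. This is a first-order property of $t$. It suffices to show that $\tilde O_t$ is the union of the good $\Sigma_t$.

Let $\Sigma$ be good at $t$ and $(p_0,x_0)\in\Sigma_t$. There are a locally finite subdivision of $\mathbb R$ into intervals $[a_j,a_{j+1}]$, with $a_0<p_0<a_1$, and points $x_j$ such that $[a_j,a_{j+1}]\times\{x_j\}\subseteq\Sigma_t$. The fibre $\Sigma_{t,a_j}$ is connected and open in the convex set $K$, so it contains a path from $x_{j-1}$ to $x_j$. This path also lies in all nearby fibres. Running through it on a short interval around $a_j$, for each $j$, gives a continuous map with graph in $\Sigma_t$ passing through $(p_0,x_0)$.

Conversely, let $s$ have its graph in $O_t$. Let $\Omega$ be the set whose fibre over $p$ is the component of $O_{t,p}$ containing $s(p)$. It is open, because a path in $O_{t,p}$ starting at $s(p)$ has a connected neighborhood in $K$ contained in all nearby fibres.

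The slice $J$ at $t$ of a base cell is empty, a point or an interval. Each block over that cell contains the graph of a continuous map on $J$. Hence the set of $p\in J$ at which $\Omega$ agrees with this block is open in $J$. These sets partition $J$, so at most one is nonempty. Thus $\Omega=\Sigma_t$ for a good $\Sigma$. ∎

**Theorem 3.2.** *Let $m\le2$. There is an algorithm which, given semialgebraic $K,F,C,g,D$, decides whether (WEPEC) is well-posed, or uniquely well-posed, under convex perturbations. For (OP) with $K$ a polytope and $F$ linear, the same holds for polynomial perturbations.*

*Proof.* The sets $S$ and $M$ are first-order definable. For $m=1$ a section is a point. For $m=2$, apply Proposition 3.2 with $t=(x,\delta)$ and
$$O_t=\{(p,x')\in H\times K:\ \sigma(F(x')-p)<\mu(p)+\delta,\ \ \gamma(x,x')>-\delta\}.$$
In both cases the condition of Theorem 3.1 becomes a computable first-order sentence, and Tarski's theorem decides it. The last assertion follows from Proposition 3.1. ∎

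## 4. UNSOLVABLE EXTENSION PROBLEMS

We now put two topological problems in the form needed in the next section.

By the Novikov–Boone theorem [16, Chapter 12], some finitely presented group has an unsolvable word problem. It is the fundamental group of a finite two-dimensional simplicial complex $\Gamma$. So no algorithm decides whether a closed edge path is null-homotopic in $\Gamma$.

Let $\Gamma$ have $N\ge4$ vertices, and realize it as a subcomplex of the standard simplex $\Delta\subseteq\mathbb R^N$. With $J$ running over the vertex sets of its simplices, put
$$\varphi_\Gamma(u)=\max\Big\{0,\ \max_J\sum_{i\in J}u_i-1+\frac1{2N}\Big\},\qquad W=\{u\in\Delta:\varphi_\Gamma(u)>0\}.$$
This convex function equals $1/(2N)$ on $\Gamma$ and vanishes at the barycenter of $\Delta$.

**Proposition 4.1.** *A loop in $\Gamma$ that is null-homotopic in $W$ is null-homotopic in $\Gamma$.*

*Proof.* Send $u\in W$ to the point of $\Delta$ proportional to $\big((u_i-\frac1{2N})_+\big)_i$. This vector is nonzero, since some $u_i\ge1/N$. It is supported in a simplex of $\Gamma$, since $\sum_{i\notin J}u_i<1/(2N)$ for some $J$. We get a continuous map $W\to\Gamma$. It maps each simplex of $\Gamma$ into itself, so its restriction to $\Gamma$ is homotopic to the identity. ∎

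The second problem is a version of [7, Theorem 1.1(a)]. We realize the quadratic equations of [7] by linking numbers, so that the domain fits in $\mathbb R^5$.

**Proposition 4.2.** *No algorithm decides, given compact rational polyhedra $T_0\subseteq T\subseteq\mathbb R^5$ (finite unions of polytopes) and a continuous semialgebraic $\nu:T_0\to\mathbb S^2$, whether $\nu$ extends continuously to $T$.*

*Proof.* By [7, Lemma 2.1], solvability in integers of systems $\sum_{i<j}a^q_{ij}x_ix_j=b_q$ with integer coefficients is undecidable. We first reduce to systems
$$\sum_{i<j,\ i,j\in J_q}l_{ij}x_ix_j=b_q\tag{6}$$
with a single symmetric integer matrix $(l_{ij})$.

Give each original equation its own copies of the variables, and let $l$ agree with $a^q$ on them. Tie each copy $x'$ to its original $x$ by two new variables $t,t'$ and the equations $tt'=1$ and $tx-tx'=0$. Set the remaining entries of $l$ to zero. The result has the form (6). We also include, for every $i$, the trivial equation with $J_q=\{i\}$ and $b_q=0$.

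Inside a cube $I\subseteq\mathbb R^3$, take disjoint polyhedral solid tori $U_i$ whose oriented cores have linking numbers $l_{ij}$. They can be computed by closing a pure braid.

Fix $*\in\mathbb S^2$. Maps $(I,\partial I)\to(\mathbb S^2,*)$ are classified up to homotopy by the Hopf invariant $\mathcal H$. For a smooth map this is the linking number of the preimages of two regular values [6, §17].

Let $h:I\to\mathbb S^2$ equal $*$ outside the interiors of the tori. Let $h_J$ equal $h$ on the tori indexed by $J$, and $*$ elsewhere. Let $x_i$ be the degree of $h$ on a meridian disc of $U_i$. After smoothing, the preimage of a regular value other than $*$ meets $U_i$ in a link homologous there to $x_i$ times the core. Hence
$$\mathcal H(h_J)=\sum_{i\in J}\mathcal H(h_{\{i\}})+2\sum_{i<j,\ i,j\in J}l_{ij}x_ix_j .$$
Every integer vector $(x_i)$ occurs with all $\mathcal H(h_{\{i\}})=0$. Indeed, project $U_i$ onto its meridian disc, apply a map of degree $x_i$, and correct the Hopf invariant inside a small ball. Therefore (6) is solvable if and only if some such $h$ has $\mathcal H(h_{J_q})=2b_q$ for all $q$.

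Put $U^q=\bigcup_{i\in J_q}U_i$ and
$$R_q=(U^q\times[0,1])\cup(I\times[1,2])\subseteq\mathbb R^4 .$$
Embed $R_q$ in $\mathbb R^5$ by $(y,t)\mapsto(y,t,qt)$. Let $T$ be the union of $I\times\{0\}$ and these images; distinct images meet only in $I\times\{0\}$. Let $T_0$ be the union of $(I\setminus\bigcup_i\operatorname{int}U_i)\times\{0\}$ and the images of $\partial R_q\setminus(\operatorname{int}U^q\times\{0\})$.

On the top face $I\times\{2\}$ of $R_q$, let $\nu$ be a map $(I,\partial I)\to(\mathbb S^2,*)$ of Hopf invariant $2b_q$. It can be built from scaled and reflected copies of one fixed semialgebraic map. Elsewhere on $T_0$ let $\nu=*$.

An extension of $\nu$ restricts on $I\times\{0\}$ to a map $h$ as above. Its restriction to $R_q$, completed by $*$ to $I\times[0,2]$, is a homotopy relative to $\partial I$ from $h_{J_q}$ to the top map. So $\mathcal H(h_{J_q})=2b_q$. Conversely, given such an $h$, choose these homotopies to be stationary for $0\le t\le1$. They define an extension. ∎

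## 5. UNDECIDABILITY OF WELL-POSEDNESS

The following fact lets us treat convex and monotone perturbations together.

**Proposition 5.1.** *For each sequence of convex or of monotone perturbations there are continuous maps $x_k:\Xi\to K$ such that, uniformly in $\xi$,*
$$\operatorname{dist}(x_k(\xi),S_k)\to0,\qquad\langle\xi,F(x_k(\xi))\rangle-\min_K\langle\xi,F\rangle\to0 .$$

*Proof.* For convex perturbations, repeat the proofs of Proposition 2.1(ii) and Theorem 2.1(i) with $\langle\xi,y\rangle$ in place of $\sigma(y-p)$. No prescribed point $\bar x$ needs to be attained here.

For monotone perturbations and $\varepsilon>0$, seek $x\in K$ with
$$\langle\xi,f_k(x,x')\rangle+\varepsilon\langle x,x'-x\rangle\ge0\quad\text{for all }x'\in K.$$
A solution exists by Fan's inequality and is unique by monotonicity. By compactness it is continuous in $\xi$. As $\varepsilon\to0$, with $\xi$ varying arbitrarily, each cluster point $x$ satisfies $\langle\xi,f_k(x,\cdot)\rangle\ge0$ on $K$ for some $\xi\in\Xi$, and so lies in $S_k$. It remains to take $\varepsilon=\varepsilon_k\to0$ small enough and use the uniform convergence of $f_k$. ∎

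All problems below have the form
$$F(u,z)=\psi(u,z)e+Az,\qquad z\in\mathbb R^{l},\tag{7}$$
where $\psi$ is convex and $A:\mathbb R^l\to H$ is a fixed injective rational linear map. Two observations will be used.

(a) Every weakly efficient point $(u,z)$ of $F+\theta e$ minimizes $(\psi+\theta)(\cdot,z)$ on the slice of $K$ over $z$.

(b) Since $e\notin H$ and $\xi_0\in\operatorname{int}C^*$, for $w\in\mathbb R^l$ near $0$ there is $\xi(w)\in\Xi$, affine in $w$, with $\langle\xi(w),F(u,z)\rangle=\psi(u,z)-\langle w,z\rangle$.

**Theorem 5.1.** *Let $m\ge3$. There are $n$, a rational linear map $F:\mathbb R^n\to Y$ and a rational convex piecewise affine function $\varphi$ such that no algorithm decides, given a rational polytope $K\subseteq\mathbb R^n$, whether (OP) is well-posed. This holds for each of the three classes of perturbations.*

*Proof.* Take $(u,z)\in\mathbb R^N\times\mathbb R^2$, $F(u,z)=Az$ and $\varphi(u,z)=\varphi_\Gamma(u)$.

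Let a closed edge path in $\Gamma$ have vertices $a_1,\dots,a_j$, with $j\ge3$ and repetitions allowed. Choose a convex polygon $Q$ with consecutive rational vertices $q_1,\dots,q_j$ and $0\in\operatorname{int}Q$. Put
$$K=\operatorname{conv}\big(\{(a_i,q_i):1\le i\le j\}\cup(\Delta\times\tfrac12Q)\big).$$
The slice of $K$ over $z\in\partial Q$ is a single point $\ell(z)$, and $\ell:\partial Q\to\Gamma$ is the given loop. As $\langle\xi_0,F\rangle=0$, we have $S=K$ and $v=0$. We show that, in each class, (OP) is ill-posed exactly when $\ell$ is null-homotopic in $\Gamma$.

Suppose that $\ell$ is null-homotopic. Define $s:Q\to\Gamma$ by $s(tz)=\ell(z)$ for $z\in\partial Q$ and $\frac12\le t\le1$, and by a null-homotopy on $\frac12Q$. Then $(s(z),z)\in K$ for all $z\in Q$. Take a polynomial map $r$ with $|r-s|\le\eta$ on $Q$, and take $L$ so that
$$\theta(u,z)=|u-r(z)|^2+L|z|^2$$
is convex on $K$. By (a), for every $\lambda>0$ each weakly efficient point of $F+\lambda\theta e$ satisfies $|u-s(z)|\le2\eta$. For small $\eta$ this gives $\varphi\ge1/(4N)$. By (3), (OP) is ill-posed under polynomial perturbations, and hence in all three classes.

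Conversely, suppose that (OP) is ill-posed in one of the classes. Then $\inf_{S_k}\varphi$ is bounded away from $0$ along some sequence of convex or monotone perturbations. With Proposition 5.1 and (b), put
$$(u_k(w),z_k(w))=x_k(\xi(w))$$
on a small disc $|w|\le\rho$. For large $k$, the map $u_k$ sends the whole disc into $W$.

On the circle $|w|=\rho$, the point $z_k(w)$ maximizes $\langle w,\cdot\rangle$ on $Q$ up to an error tending uniformly to $0$. So $\operatorname{dist}(z_k(w),\partial Q)\to0$ uniformly, and $\langle w,z_k(w)\rangle>0$ for large $k$. The radial projection $\hat z_k$ of $z_k$ onto $\partial Q$ therefore has degree one.

Since $K$ is compact and its slices over $\partial Q$ are single points, $u_k-\ell\circ\hat z_k\to0$ uniformly on the circle. As $W$ is a neighborhood of $\Gamma$ in $\Delta$, these two loops are homotopic in $W$ for large $k$. Thus $\ell$ is null-homotopic in $W$, and by Proposition 4.1 also in $\Gamma$. ∎

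For convex and for polynomial perturbations, Theorem 3.2 shows that the bound $m\ge3$ is sharp.

**Corollary 5.1.** *For the problems of Theorem 5.1 the following hold.*

(i) *One cannot compute from $K$ a first-order sentence over the reals that is equivalent to well-posedness.*

(ii) *No computable function of $K$ bounds the degree of the polynomial perturbations needed to exhibit ill-posedness.*

(iii) *If ZFC is consistent, one of these problems is well-posed although ZFC does not prove that it is.*

*Proof.* Part (i) follows from Tarski's theorem. It implies (ii), since well-posedness under polynomial perturbations of a given degree is a first-order property.

If $\ell$ is null-homotopic, a finite combinatorial contraction proves in ZFC that the problem is ill-posed. So if (iii) failed, a simultaneous search for a contraction and for a proof of well-posedness would decide whether $\ell$ is null-homotopic. ∎

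In Theorem 5.1 the obstruction comes from the shape of the optimal set. With nonlinear criteria it can be concentrated at one point. Call $x\in S$ *persistent* if $\operatorname{dist}(x,S_k)\to0$ for every sequence of perturbations in the given class. By (3), this is the unique well-posedness of (OP) for $\varphi=|\cdot-x|^2$.

**Theorem 5.2.** *Let $m\ge7$. Consider problems of the form (7) with $l=6$, in which $K\subseteq\mathbb R^{10}$ is a rational box, $\psi$ is the maximum of two rational polynomials convex on $K$, and $0\in S$. No algorithm decides whether $0$ is persistent, that is, whether the minimization of $|x|^2$ on $S$ is uniquely well-posed. This holds for each of the three classes of perturbations.*

*Proof.* Let $T_0,T,\nu$ be as in Proposition 4.2. We construct a problem in which $0$ fails to be persistent exactly when $\nu$ extends to $T$.

*Step 1. Passage to polynomials.* As in [9], we turn the extension problem into one of avoiding zeros.

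Regard $\mathbb R^5$ as the affine chart $y\mapsto[y:1]$ of the real projective space $\mathbb P^5$. Functions on $\mathbb P^5$ are even functions on $\mathbb R^6\setminus\{0\}$, homogeneous of degree zero. By the Stone–Weierstrass theorem, the quotients of forms of degree $2j$ with rational coefficients by $|z|^{2j}$, $j\ge1$, are dense among the continuous ones.

Choose the following objects:

- a compact neighborhood $T_1$ of $T_0$ in $T$, with a deformation retraction onto $T_0$ ending in a map $r_1$;
- a compact neighborhood $T_2$ of $T$ in $\mathbb R^5$, with a retraction $r_2:T_2\to T$;
- a continuous $\lambda:T\to[0,1]$ equal to $1$ on $T_0$ and to $0$ outside $T_1$.

Let $a=3\lambda\cdot(\nu\circ r_1)$, extended by zero to $T$. Choose quotients $b=\beta/\alpha:\mathbb P^5\to\mathbb R^3$ and $c=\chi/\alpha:\mathbb P^5\to\mathbb R$, with $\alpha=|z|^{2j}$, such that
$$|b-a\circ r_2|\le\tfrac12\ \text{ on }T_2,\qquad c<0\ \text{ on }T,\qquad c>0\ \text{ outside }T_2 .$$
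All these objects can be taken semialgebraic, and the properties required of them are first-order. So they can be found by exhaustive search.

We record two facts.

(A) *If some continuous $u:T\to\mathbb R^3\setminus\{0\}$ satisfies $|u-b|<2$, then $\nu$ extends.* Indeed, $|u-3\nu|<3$ on $T_0$, so $u/|u|$ is homotopic to $\nu$ there. The homotopy extension theorem applies.

(B) *If $\nu$ extends, some continuous $b':\mathbb P^5\to\mathbb R^3$ with $|b'-b|\le1$ has no zero on $T_2$.* Indeed, on $T_1$ the extension is homotopic to $\nu\circ r_1$. So $\nu\circ r_1$ has an extension $\hat\nu:T\to\mathbb S^2$. Put $b'=\big((3\lambda+\frac12)\hat\nu\big)\circ r_2$ on $T_2$. Then $|b'-b|\le1$ there, and Tietze's theorem extends $b'-b$ to a map of $\mathbb P^5$ into the unit ball.

*Step 2. The convex problem.* Take an integer $R\ge\max_{\mathbb P^5}\max\{|b|+1,|c|\}$. Let
$$x=(u,t,z)\in K=[-R,R]^3\times[0,R]\times[-1,1]^6,$$
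$$E(x)=\max\{|\alpha u-\beta|^2-\alpha^2,\,0\}+(\alpha t-\chi)^2,\qquad\psi=E+L|z|^2,$$
where $\alpha,\beta,\chi$ are evaluated at $z$. Then $\psi$ is the maximum of two polynomials. We check that both are convex on $K$ for large $L$.

Let $h=\alpha u_i-\beta_i$, so that $|h|\le2R\alpha$ on $K$. Along a line,
$$\dot h=\alpha\dot u_i+O(|\dot z|),\qquad\ddot h=2\dot\alpha\dot u_i+O(|\dot z|^2).$$
Hence $|h\ddot h|\le c_1|\dot z|(|\dot h|+|\dot z|)$, and
$$2\dot h^2+2h\ddot h\ge-c_2|\dot z|^2$$
for some constants $c_1,c_2$. The left side is the second derivative of $h^2$. The same estimate holds for $h=\alpha t-\chi$, and $-\alpha^2$ depends only on $z$. This proves convexity for large $L$. By search, choose an integer $L\ge2$ such that $L-1$ already suffices.

For $z\ne0$, the minimizers of $\psi(\cdot,\cdot,z)$ form the set
$$\Psi(z)=\{(u,t):|u-b(z)|\le1,\ t=\max\{c(z),0\}\}.$$
For all $z$ the minimum is $V(z)=\min\{\chi(z),0\}^2+L|z|^2$. This function is $C^1$, with $\nabla V(0)=0$. It is strictly convex on $[-1,1]^6$, since $V-|z|^2$ is a partial minimum of a convex function. Finally, $0$ minimizes $\psi=\langle\xi_0,F\rangle$, so $0\in S$.

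*Step 3. If $\nu$ extends, then $0$ is not persistent in any class.* By (B), $s=(b',\max\{c,0\})$ is a continuous selection of $\Psi$ without zeros. Define
$$\hat s(z)=s(z)\quad(|z|\ge1),\qquad\hat s(z)=|z|s(z)+(1-|z|)(0,0,0,1)\quad(|z|\le1).$$
This map is uniformly continuous on $\mathbb R^6$, takes values in $[-R,R]^3\times[0,R]$, and satisfies $|\hat s|\ge4\rho$ for some $\rho>0$. Mollifying, we get a bounded smooth $r$ with bounded second derivative and $|r-\hat s|\le\rho$.

By Proposition 2.2 there is $L'$, independent of $\eta\in(0,1)$, such that
$$\theta_\eta(x)=\eta^3|(u,t)-r(z/\eta)|^2+L'\eta|z|^2$$
is convex on $K$. Clearly $\theta_\eta\to0$ uniformly as $\eta\to0$.

Let $(u,t,z)$ be weakly efficient for $F+\theta_\eta e$. Using (a), compare $(u,t)$ with $\hat s(z/\eta)$. If $|z|\ge\eta$, the latter point minimizes $E(\cdot,\cdot,z)$. If $|z|\le\eta$, then $0\le E(\cdot,\cdot,z)\le c_3\eta^4$ for a constant $c_3$. In both cases
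$$|(u,t)-r(z/\eta)|^2\le\rho^2+c_3\eta.$$
As $|r|\ge3\rho$, we get $|(u,t)|\ge\rho$ for small $\eta$.

Each $\theta_\eta$ is a uniform limit on $K$ of polynomials convex on $K$: approximate $\theta_\eta+\varepsilon|x|^2$ in the $C^2$ norm. By Proposition 2.1(ii), we obtain a sequence of polynomial perturbations with $\operatorname{dist}(0,S_k)\ge\rho/2$.

*Step 4. If $0$ is not persistent in some class, then $\nu$ extends.* Let $\operatorname{dist}(0,S_k)\ge3\varepsilon>0$ along a sequence of convex or monotone perturbations. Choose $0<\rho<\min\{\varepsilon,1\}$ so small that $\xi(\nabla V(z))$ is defined for $|z|=\rho$. By (b) and the strict convexity of $V$, the minimizers of $\langle\xi(\nabla V(z)),F\rangle$ on $K$ form the set $\Psi(z)\times\{z\}$.

For $y\in T$ put $z(y)=\rho(y,1)/|(y,1)|$. With the maps of Proposition 5.1, write
$$x_k\big(\xi(\nabla V(z(y)))\big)=(u_k(y),t_k(y),z_k(y)).$$
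Since $c<0$ on $T$, compactness gives, uniformly on $T$,
$$z_k(y)\to z(y),\qquad t_k(y)\to0,\qquad(|u_k(y)-b(y)|-1)_+\to0.$$
Also $|(u_k,t_k,z_k)|\ge2\varepsilon$ for large $k$. Hence, for large $k$, the map $u_k$ has no zero on $T$ and satisfies $|u_k-b|<2$. By (A), $\nu$ extends.

Proposition 4.2 completes the proof. ∎

**Remark 5.1.** (i) Theorems 5.1 and 5.2 concern whole classes of perturbations. For a given semialgebraic family with finitely many parameters, well-posedness is a first-order property and is decidable.

(ii) We do not claim that the bound $m\ge7$ is sharp. Under convex perturbations, persistence is decidable for semialgebraic data when $m\le2$, by Theorem 3.2. The cases $3\le m\le6$ remain open.
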